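# A SATURATION THEOREM FOR MULTIVARIATE MIXTURES OF POSITIVE WAVELETS AND OTHER KERNELS WITH VAPNIK–CHERVONENKIS LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Densities on the unit cube of $\mathbb R^d$, which may have zeros, are approximated and estimated by mixtures of $N$ kernels with freely chosen parameters. The only assumption is that the level sets of the kernels belong, up to a constant factor in the level, to a Vapnik–Chervonenkis class with growth exponent $V$. For $d\ge2$ it is shown that some polynomial density stays at $L_2$ distance at least $cN^{-\gamma}$ from all such mixtures, where $\gamma\le C_dV^{1/(d-1)}$. This order is sharp: the least $V$ with which the wavelet rate $N^{-s/d}$ can be attained on a Hölder ball of smoothness $s\ge1$ is of order $s^{d-1}$. It is also shown that for $d\ge2$ no Dirichlet process mixture of such kernels, whatever its base measure, attains the minimax cumulative Kullback–Leibler rate at every smoothness.

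*Key words and phrases:* Positive wavelet, mixture density estimator, saturation, Vapnik–Chervonenkis class, Dirichlet process.

## 1. Introduction

Suppose that a density $f$ on the unit cube of $\mathbb R^d$ is estimated from independent observations $X_1,\dots,X_n$, and let $I_n=\int(\hat f_n-f)^2dx$. If $f$ has Hölder smoothness $s$, then $N$ terms of a regular wavelet expansion approximate it with error $O(N^{-s/d})$. The choice $N\asymp n^{d/(2s+d)}$ gives the minimax order $\mathbb EI_n=O(n^{-2s/(2s+d)})$; see Kerkyacharian and Picard (1992) and Donoho *et al.* (1996) for the univariate theory. With Meyer's wavelet a single system serves every $s$.

Such estimators may take negative values. Walter and Shen (1999) therefore replaced the scaling function by a positive function, and Ghorai (2003) obtained the limit laws of $I_n$ for the resulting univariate estimator. That estimator is a density, but its bias is of second order however smooth $f$ may be.

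The positive wavelet estimator is a mixture of translates of one function, with weights that are linear in the empirical measure. One may hope to recover the lost accuracy by choosing the weights nonlinearly, by using several levels, or by designing better positive kernels. Earlier work points in both directions. De Boor and Daniel (1974) showed that splines on a mesh of size $h$ with nonnegative B-spline coefficients may have accuracy only $h^2$. On the other hand, Kruijer *et al.* (2010) and Shen *et al.* (2013) proved that normal mixtures adapt to every smoothness if the derivatives of $f$ are controlled by $f$ itself. Shen *et al.* require, among other things, that $\int f(|\nabla f|/f)^{2s+\epsilon}<\infty$. This fails for $s\ge3/2$ if $f$ has a double zero along a hypersurface. Nguyen *et al.* (2025) treated general location-scale kernels for smoothness at most one, and noted that positivity excludes the usual higher order kernel argument. These results leave open whether some parametric family of positive kernels can do what wavelets do.

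This paper answers the question for kernel families of finite dimension $V$, in the Vapnik–Chervonenkis sense of condition (K) below. The condition covers all affine images of a strictly positive wavelet, the normal and Student families, and all semialgebraic families. Three results are proved.

1. If $d\ge2$, every such family saturates. Some polynomial density cannot be approximated by $N$-component mixtures faster than $N^{-C_dV^{1/(d-1)}}$ (Theorem 3.1).
2. The order of this exponent is sharp. To attain the rate $N^{-s/d}$ in $L_2$ on a Hölder ball, a dimension of order $s^{d-1}$ is necessary and sufficient. On the line, $V=2$ suffices for all $s$ (Theorem 3.2 and Corollary 3.1).
3. If $d\ge2$, every Dirichlet process mixture of such kernels misses the minimax cumulative Kullback–Leibler rate by a power of $n$ once $s>C_dV^{1/(d-1)}$. This order is also sharp (Theorem 3.3).

The lower bounds concern densities that vanish on a hypersurface. A component that supplies mass close to the hypersurface must avoid the hypersurface itself, so its level sets must follow it. We show that no member of a Vapnik–Chervonenkis class can follow a random polynomial graph for long. Only the order in $V$ is claimed to be sharp, not the exponent for any individual family.

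## 2. Notations and some preliminaries

Write $\mathbb I=[0,1]$, $m=d-1$ and $x=(u,y)$ with $u\in\mathbb R^m$. The symbol $|\cdot|$ denotes the maximum norm of a vector or the Lebesgue measure of a set, and $\|\cdot\|_p$ is the norm of $L_p(\mathbb I^d)$. The positive constants $c_d,C_d$ depend only on $d$. The constants $c,C$ may depend on all fixed objects, but not on $n,N,\delta,\epsilon,\xi,h$. The upper bounds are uniform in $f$.

Fix $L\ge25$. Let $\mathcal F_s$ be the set of densities on $\mathbb I^d$ such that $|D^\nu f|\le L$ for derivatives of order less than $s$, and
$$|D^\nu f(x)-D^\nu f(x')|\le L|x-x'|^{s-\lceil s\rceil+1}$$
for those of order $\lceil s\rceil-1$.

Let $\mathcal K$ be a family of probability densities on $\mathbb R^d$, called kernels. Let $\mathcal M_N$ be the set of convex combinations of at most $N$ kernels, and put
$$e_N(f)_p=\inf_{g\in\mathcal M_N}\|f-g\|_p .$$
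We say that $\mathcal K$ has *dimension at most* $V$, where $V\ge1$, if the following condition holds.

**(K):** There are a constant $B\ge1$ and a class $\mathcal E$ of subsets of $\mathbb R^d$ such that $\mathcal E$ picks out at most $Bn^V$ subsets of any $n$ points, and for every $g\in\mathcal K$ and $\lambda>0$ some $E\in\mathcal E$ satisfies
$$\{g\ge\lambda\}\subset E\subset\{g\ge\lambda/B\}.$$

For measurability, $\mathcal E$ is assumed to be indexed in a jointly Borel way by a Borel subset of a Euclidean space.

A family $\{W_b\}$ of sets is *semialgebraic with $q$ parameters* if $b$ ranges over a semialgebraic subset of $\mathbb R^q$ and $\{(b,x):x\in W_b\}$ is semialgebraic. For functions, the definition is applied to the graphs. A finite union of such families with $q\ge1$ is again one. The Tarski–Seidenberg theorem will be used without mention, together with the following four facts.

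**(F1)** A semialgebraic family with $q$ parameters picks out $O(n^q)$ subsets of $n$ points (Warren (1968), Pollack and Roy (1993)).

**(F2)** Suppose that $\mathcal E$ picks out at most $Bn^V$ subsets of $n$ points, and let $\mu$ be a probability measure. For each $V'>V$, a $\xi$-separated subset of $\mathcal E$ for the distance $\mu(E\triangle E')$ has $O(\xi^{-V'})$ members. Hence there are $\xi$-nets of this size. This is the argument of Dudley (1978): $M$ separated sets are distinguished by $O(\xi^{-1}\log M)$ random points. Moreover, the empirical measure $\mu_n$ satisfies
$$\Pr\Big(\sup_{E\in\mathcal E}|\mu_n(E)-\mu(E)|>\xi\Big)\le8Bn^Ve^{-n\xi^2/32}$$
(Devroye *et al.* (1996), Theorem 12.5).

**(F3)** If $R\ne0$ is a polynomial of degree at most $k$ and $Q\subset\mathbb R^l$ is a cube, then
$$|\{x\in Q:|R(x)|\le\lambda\sup\nolimits_Q|R|\}|\le4l\lambda^{1/k}|Q|$$
(Brudnyi and Ganzburg (1973)).

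**(F4)** Fix an integer $r\ge1$ and a semialgebraic family of subsets of $\mathbb I^l$ of dimension at most $j$. Each nonempty member is the union of the images of a bounded number of $C^r$ maps on $(0,1)^j$ whose partial derivatives of order at most $r$ are bounded by one (Yomdin (1987), Gromov (1987), Pila and Wilkie (2006)).

*Examples.* By (F1), a semialgebraic family of functions with $q$ parameters gives, after normalization, kernels of dimension at most $q+1$. Elliptical kernels with nonincreasing profiles have dimension at most $d(d+3)/2$. Families definable from the arithmetic operations and the exponential function, up to normalization, have finite dimension (Laskowski (1992), Wilkie (1996)).

For positive wavelets, let $\phi$ be a continuous scaling function supported in $[-D,D]$, and let $0<\alpha<1$ be such that
$$\rho_\alpha(y)=\sum_j\alpha^{|j|}\phi(y-j)>0\qquad\text{for all }y .$$
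The function $\alpha^{-|y|}\rho_\alpha(y)$ is periodic on $[D,\infty)$ and on $(-\infty,-D]$. Hence $\prod_i\rho_\alpha(x_i)$ lies between two constant multiples of $\alpha^{\sum|x_i|}$. Its normalized affine images therefore satisfy (K) with $V=d^2+d$, the class $\mathcal E$ consisting of affine images of the $\ell_1$ ball and the empty set.

*Priors.* We consider priors $\Pi$ on densities $g=\sum_{i\ge1}w_ig_i$, where $w_i\ge0$, $\sum w_i=1$ and $g_i\in\mathcal K$. The joint law of the weights and kernels is arbitrary, apart from measurability and the following condition.

**(W):** For every $b>0$, $\ \Pi(\sum_{i>N}w_i>N^{-b})\le e^{-\sqrt N}$ for all large $N$.

In a Dirichlet process mixture with precision $a$, the $g_i$ are drawn independently from a base measure, and $w_i=Y_i\prod_{l<i}(1-Y_l)$ with independent Beta$(1,a)$ variables $Y_i$ (Sethuraman (1994)). Then $-\log\sum_{i>N}w_i$ has a gamma law, and the probability in (W) is at most $(ab\log N)^N/N!$. Thus (W) holds, also when $a$ has a gamma prior and when the base measure or a common bandwidth is random. It holds as well for finite mixtures whose number of components has an exponential tail. It does not cover Pitman–Yor priors with positive discount.

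Let $K(f,g)=\int f\log(f/g)$, and let $\hat f_j$ be the posterior mean after $j$ observations. The cumulative risk is
$$D_n(f)=\sum_{j=0}^{n-1}\mathbb E_fK(f,\hat f_j)=K\Big(f^{\otimes n},\int g^{\otimes n}d\Pi(g)\Big).\tag{2.1}$$
The second equality is the chain rule; see Barron (1999).

*Notation for the lower bounds.* Let $d\ge2$ and assume (K). Let $k$ be the least integer such that $t=\binom{k+m}{m}>7V$, and define
$$\theta=\frac1{24k+18},\qquad \eta=(400B)^{-1/2}.$$
Since $t>k^m/m!$,
$$1/\theta\le C_dV^{1/(d-1)}.\tag{2.2}$$
Let $\mathcal P$ be the space of polynomials in $u$ of degree at most $2k+1$, with the Euclidean norm of the coefficients. Let $\mathcal P_0$ be the set of $P\in\mathcal P$ with $1/4\le P\le3/4$ on $\mathbb I^m$. For $P\in\mathcal P_0$ and $\delta\in\{2^{-3},2^{-4},\dots\}$ define
$$f_P(u,y)=c_P(y-P(u))^2\quad\text{on }\mathbb I^d,\qquad \tau=c_P\delta^2,$$
$$A=\{(u,y)\in\mathbb I^d:\delta\le y-P(u)\le2\delta\},\qquad A_0=\{(u,y)\in\mathbb I^d:0\le y-P(u)\le\eta\delta\},$$
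where $c_P$ makes $f_P$ a density. Then
$$|A|=\delta,\qquad |A_0|=\eta\delta,\qquad \tau\le f_P\le4\tau\ \text{ on }A,\qquad\int_{A_0}f_P=\eta^3\tau\delta/3.\tag{2.3}$$
Put $J=[-1,1]^m$, $\ell=\delta^{2/3}$ and $\psi=1_{[1,2]}-\eta^{-1}1_{[0,\eta]}$. Let $\mathbf e$ be the first coordinate vector of $\mathbb R^m$. For a Borel set $E\subset\mathbb I^d$ define
$$F_E(u,y)=\int1_E(u,y+\delta w)\psi(w)\,dw,\qquad H_E(u,y,z)=\frac1\ell\int_0^\ell F_E(u+v\mathbf e,y+vz)\,dv .$$
Both functions are bounded in absolute value by one. Finally, put $j_P(u)=(P(u),\partial_1P(u))$.

*Notation for the upper bounds.* Let $d\ge1$ and fix an integer $S\ge1$. For $0\le i\le S$ put $\beta_i(y)=y^i(1-y)^{S-i}1_{(0,1)}(y)$. For $G=(G_1,G_2,G_3)\in\mathbb I^3$ put
$$\Psi_i(G,y)=G_3\,\beta_i\Big(\frac{y-G_1}{G_2-G_1}\Big)\quad\text{if }G_1<G_2,$$
and $\Psi_i(G,y)=0$ otherwise.

Let $f\in\mathcal F_s$ with $s\le S$. For a dyadic cube $Q\subset\mathbb I^d$ of side $h$, let $T_Q$ be the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ at the center of $Q$, and put $a_Q=\sup_Q|T_Q|$. There is a constant $C_1$ such that
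$$|f-(T_Q)_+|\le|f-T_Q|\le C_1h^s\quad\text{on }Q.\tag{2.4}$$
Call $Q$ *regular* if $T_Q$, after $Q$ is rescaled to $\mathbb I^d$, is almost everywhere a nonnegative combination of the products $\beta_{i_1}(x_1)\cdots\beta_{i_d}(x_d)$.

## 3. Main results

The theorems rest on ten lemmas, which are stated first and proved in Section 4. Lemmas 3.1–3.4 serve the lower bounds and assume $d\ge2$ and (K). Lemmas 3.5–3.10 serve the upper bounds.

**LEMMA 3.1.** *For every Borel set $E\subset\mathbb I^d$ and every $u$,*
$$\iint H_E^2(u,y,z)\,dy\,dz\le8\pi\delta^{1/3}.$$

**LEMMA 3.2.** *Let $P\in\mathcal P$ have independent standard normal coefficients. Let $Z\subset J\times\mathbb R^2$ be a Borel set whose sections satisfy $|Z_u|\le b$ for all $u$. Then for $0<\epsilon<1$,*
$$\Pr\big(|\{u\in J:j_P(u)\in Z_u\}|>\epsilon\big)\le C(b\,\epsilon^{-4k-1})^t,$$
*where $C$ depends only on $k$ and $m$.*

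**LEMMA 3.3.** *For Lebesgue almost every $P\in\mathcal P_0$ there is a constant $C_0$ such that, for all dyadic $\delta\le1/8$ and all $E\in\mathcal E$,*
$$|E\cap A|\le\eta^{-1}|E\cap A_0|+C_0\delta^{1+\theta}.\tag{3.1}$$

**LEMMA 3.4.** *Let $P$ satisfy (3.1) and put $c_0=1/(400C_0)$. Let $g$ be a nonnegative combination of $N\le c_0\delta^{-\theta}$ kernels. Then at least one of the following holds.*

(i) $\int_{A_0}g\ge\eta^3\tau\delta$.

(ii) *There is a countable sum $\tilde g=\sum_l\lambda_l1_{E_l}$, with $E_l\in\mathcal E$ and $\lambda_l\ge0$, such that*
$$\sum_l\lambda_l\le2N\tau,\qquad\tilde g\ge\min(g,\tau),\qquad\int_A\tilde g\le\tau\delta/100 .$$

**LEMMA 3.5.** *There are a constant $C_S$ and semialgebraic maps $G_{ij}$ into $\mathbb I^3$, $0\le i,j\le S$, such that every univariate polynomial $R$ of degree at most $S$ with $|R|\le1$ on $\mathbb I$ satisfies*
$$R_+(y)=C_S\sum_{i,j}\Psi_i(G_{ij}(R),y)$$
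*for all but finitely many $y\in\mathbb I$. Moreover, for $G,G'\in\mathbb I^3$,*
$$\int|\Psi_i(G,y)-\Psi_i(G',y)|\,dy\le3|G-G'|.$$

**LEMMA 3.6.** *Let $\mathcal W$ be a semialgebraic family of subsets of $\mathbb I^m$ with $q\ge1$ parameters. There is a semialgebraic family $\mathcal U$ with at most $(2^{m+1}-2)q$ parameters and the following property. Given $W_1,\dots,W_M\in\mathcal W$, the cube $\mathbb I^m$ can be partitioned, up to a null set, into at most $CM^{2^m-1}$ members of $\mathcal U$, each of which is contained in or disjoint from each $W_l$.*

**LEMMA 3.7.** *Let $m,r\ge1$. There is a semialgebraic family $\mathcal R$ of maps $\Gamma:U\to\mathbb I^3$, $U\subset\mathbb I^m$, with at most $C_dr^m$ parameters and the following property. Let $\mathcal G$ be any semialgebraic family of maps $\mathbb I^m\to\mathbb I^3$. For $G\in\mathcal G$ and $0<\xi\le1$ there are at most $C\xi^{-m2^m/r}$ maps $\Gamma_l\in\mathcal R$ whose domains $U_l$ partition $\mathbb I^m$ up to a null set and for which*
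$$\sum_l\int_{U_l}|G-\Gamma_l|\le C\xi .$$
*The constant $C$ depends on $\mathcal G$ and $r$, but $\mathcal R$ does not depend on $\mathcal G$.*

**LEMMA 3.8.** *There is a semialgebraic family $\mathcal A$ of functions $\mathbb I^d\to\mathbb I$ with at most $C_dS^{d-1}$ parameters and the following property. If $R$ is a polynomial of degree at most $S$ with $|R|\le1$ on $\mathbb I^d$, and $0<\xi\le1$, then there are at most $C\xi^{-1/(2S)}$ functions $v_l\in\mathcal A$ such that*
$$\Big\|R_+-C_S\sum_lv_l\Big\|_2\le C\xi .$$

**LEMMA 3.9.** *Let $0<s\le S$. There is a constant $C_2$ such that, for every $f\in\mathcal F_s$ and every integer $j\ge0$, at most $C2^{-j}h^{-d}$ dyadic cubes of side $h$ are irregular and satisfy $a_Q>C_2(2^jh)^s$.*

**LEMMA 3.10.** *Let $\Pi$ be a Dirichlet process mixture with precision $a$, and let $n\ge2$. Let $g^*$ be a mixture of $M\le n+1$ kernels, each having mass at least $n^{-b}$ under the base measure. Then*
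$$\Pi\big(g\ge(1-1/n)g^*\big)\ge e^{-CM\log n},$$
*where $C$ depends only on $a$ and $b$.*

**THEOREM 3.1.** *Let $d\ge2$ and let $\mathcal K$ have dimension at most $V$. For almost every $P\in\mathcal P_0$ there is $c>0$ such that*
$$e_N(f_P)_p\ge cN^{-(2+1/p)/\theta}\qquad\text{for all }N\ge1,\ 1\le p\le\infty,$$
*where $1/\theta\le C_dV^{1/(d-1)}$. Such a $P$ can be chosen so that $f_P\in\mathcal F_s$ for every $s>0$.*

PROOF. Let $P$ satisfy (3.1), and take the largest dyadic $\delta\le1/8$ with $N\le c_0\delta^{-\theta}$. Then $\delta\ge cN^{-1/\theta}$. Apply Lemma 3.4 to $g\in\mathcal M_N$. In case (i), (2.3) gives
$$\int_{A_0}|g-f_P|\ge\tfrac23\eta^3\tau\delta .$$
In case (ii), since $f_P\ge\tau$ on $A$,
$$\int_A|g-f_P|\ge\int_A\{\tau-\min(g,\tau)\}\ge0.99\,\tau\delta .$$
In either case the integral of $|g-f_P|$ over a set of measure at most $\delta$ is at least $c\delta^3$. Hölder's inequality gives $\|g-f_P\|_p\ge c\delta^{2+1/p}$, which is the asserted bound.

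The polynomial $P$ can be taken arbitrarily close to the constant $1/2$. Then $f_P$ is a polynomial of bounded degree close to $12(y-1/2)^2$. All derivatives of the latter, and their Lipschitz constants, are bounded by $24$ on $\mathbb I^d$. Since $L\ge25$, the last assertion follows. ∎

**THEOREM 3.2.** *For all integers $d,S\ge1$ there is a family $\mathcal K_S$ of bounded densities supported in $\mathbb I^d$, of dimension at most $C_dS^{d-1}$, such that*
$$\sup_{f\in\mathcal F_s}e_N(f)_2\le CN^{-s/d}\qquad\text{for each }0<s\le S .$$
*For $d=1$, the union of all the $\mathcal K_S$ has dimension at most two.*

PROOF. Take the members of $\mathcal A$, the products $\beta_{i_1}(x_1)\cdots\beta_{i_d}(x_d)$, and the constant one. Transfer them by translation and dilation to arbitrary subcubes of $\mathbb I^d$, and extend them by zero. This gives a semialgebraic family $\mathcal V_S$ with at most $C_dS^{d-1}$ parameters. Put
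$$\mathcal K_S=\Big\{v\Big/\int v:\ v\in\mathcal V_S,\ \int v>0\Big\}.$$
The bound on the dimension follows from (F1).

Divide $\mathbb I^d$ into dyadic cubes of side $h$. On a regular cube, $T_Q=(T_Q)_+$ is a nonnegative combination of $(S+1)^d$ members of $\mathcal V_S$. On an irregular cube $a_Q>0$, and we apply Lemma 3.8 to the rescaled polynomial $T_Q/a_Q$ with $\xi=\min(1,h^s/a_Q)$. This approximates $(T_Q)_+$ in $L_2(Q)$ within $Ch^s|Q|^{1/2}$, using at most $C(1+a_Q/h^s)^{1/(2S)}$ terms.

A cube with $a_Q\le C_2h^s$ thus needs a bounded number of terms. Since $s\le S$, an irregular cube with $C_2(2^jh)^s<a_Q\le C_2(2^{j+1}h)^s$ needs at most $C2^{j/2}$ terms. By Lemma 3.9 the total number is at most
$$Ch^{-d}\Big(1+\sum_{j\ge0}2^{-j}2^{j/2}\Big)\le Ch^{-d}.$$
All coefficients are bounded because $a_Q\le L+C_1$. Choose $h\asymp N^{-1/d}$ and use (2.4). For large $N$ we obtain
$$\Big\|f-\sum_{l\le N}\lambda_lv_l\Big\|_2\le CN^{-s/d},\qquad v_l\in\mathcal V_S,\quad0\le\lambda_l\le C.\tag{3.2}$$
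The sum has integral $1+O(N^{-s/d})$, so normalizing it preserves the order of the error. For bounded $N$, use the uniform density.

For $d=1$, the family $\mathcal A$ constructed in Section 4 consists of the functions $\Psi_i(G,\cdot)$. All kernels are then rescaled beta densities whose level sets are intervals, and intervals pick out at most $2n^2$ subsets of $n$ points. ∎

**COROLLARY 3.1.** *Let $d\ge1$ and $s\ge1$. Let $V_d(s)$ be the infimum of the $V$ for which some family of dimension at most $V$ satisfies $\sup_{\mathcal F_s}e_N(f)_2=O(N^{-s/d})$. Then*
$$c_ds^{d-1}\le V_d(s)\le C_ds^{d-1}.$$
*The same bounds hold if the requirement is instead that some estimator with values in $\mathcal M_N$, $N=O(n^{d/(2s+d)})$, satisfies $\sup_{\mathcal F_s}\mathbb EI_n=O(n^{-2s/(2s+d)})$.*

PROOF. The lower bound is trivial for $d=1$. For $d\ge2$, Theorem 3.1 shows that either requirement forces $s/d\le5/(2\theta)$, and (2.2) applies.

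For the upper bound use $\mathcal K_S$ with $S=\lceil s\rceil$. It remains to construct an estimator. Let $\tilde f_n$ be the projection estimator onto piecewise polynomials of degree less than $s$ on cubes of side $h\asymp n^{-1/(2s+d)}$. Its risk is at most $C(h^{2s}+n^{-1}h^{-d})$. Take $N\asymp h^{-d}$ and fix a dense sequence in $\mathcal M_N$. Let $\hat f_n$ be the first member of the sequence whose distance from $\tilde f_n$ is within $1/n$ of the infimum. Then
$$\|\hat f_n-f\|_2\le2\|\tilde f_n-f\|_2+e_N(f)_2+1/n,$$
which gives the required risk. ∎

**THEOREM 3.3.** (a) *Let $d\ge2$ and let $\mathcal K$ have dimension at most $V$. For almost every $P\in\mathcal P_0$, every prior satisfying (W) has*
$$D_n(f_P)\ge cn^{\theta/14}\qquad\text{for all large }n .$$

(b) *For all integers $d,S\ge1$ there is a base measure on $\mathcal K_S$ such that the Dirichlet process mixture with any fixed precision satisfies*
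$$\sup_{f\in\mathcal F_s}D_n(f)=O(n^{d/(s+d)}\log n)\qquad\text{for each }0<s\le S .$$
*For $d=1$, a single base measure on a family of dimension at most two achieves this for all $s>0$.*

*In particular, every prior in* (a) *misses the minimax cumulative risk over $\mathcal F_s$ by a power of $n$ whenever $s\ge14d/\theta$.*

PROOF. (a) Let $P$ satisfy (3.1) and let $n$ be large. Take the dyadic $\delta$ with $n^{-1/7}\le\delta<2n^{-1/7}$, and put $N=\lfloor c_0\delta^{-\theta}\rfloor$. Let $\mu$ have density $f_P$, and let $\mu_n$ be the empirical measure. Let $\Omega$ be the set of samples for which
$$\mu_n(A_0)\le\tfrac23\eta^3\tau\delta,\qquad\mu_n(A)\ge\tfrac12\tau\delta,\qquad\sup_{E\in\mathcal E}|\mu_n(E\cap A)-\mu(E\cap A)|\le\frac{\tau\delta}{200N}.\tag{3.3}$$
We have $n(\tau\delta/N)^2\ge c\delta^{2\theta-1}$, which grows like a power of $n$. Hence (2.3), Hoeffding's inequality and (F2) give $\mu^{\otimes n}(\Omega)\to1$.

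Now fix $g=\sum w_ig_i$ with $\sum_{i>N}w_i\le N^{-4/\theta}$. For large $n$ this tail is at most $\tau\delta/50$. Apply Lemma 3.4 to $g'=\sum_{i\le N}w_ig_i$. In case (i), on $\Omega$,
$$\int_{A_0}g-\mu_n(A_0)\ge\eta^3\tau\delta/3 .$$
In case (ii), (2.3) and (3.3) give, on $\Omega$,
$$\int_A\tilde g\,d\mu_n\le4\tau\int_A\tilde g\,dx+2N\tau\,\frac{\tau\delta}{200N}\le\frac{\tau^2\delta}{20}.$$
Put $A'=\{x\in A:g'(x)<\tau/5\}$. Since $\tilde g\ge\tau/5$ on $A\setminus A'$, it follows that $\mu_n(A\setminus A')\le\tau\delta/4$, and hence $\mu_n(A')\ge\tau\delta/4$. On the other hand,
$$\int_{A'}g\le\tau\delta/5+\tau\delta/50=0.22\,\tau\delta .$$

In both cases there is a set, not depending on the sample, whose empirical mass on $\Omega$ differs from its mass under $g$ by at least $c\delta^3$. By Hoeffding's inequality,
$$\int_\Omega g^{\otimes n}\le e^{-cn\delta^6}\le e^{-c/\delta}.$$
Together with (W), this shows that the prior marginal probability of $\Omega$ is at most $e^{-c/\delta}+e^{-\sqrt N}\le2e^{-\sqrt N}$. Restricting the divergence in (2.1) to the partition $\{\Omega,\Omega^c\}$ gives
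$$D_n(f_P)\ge\mu^{\otimes n}(\Omega)(\sqrt N-\log2)-\log2\ge cn^{\theta/14}.$$

(b) Apply (F1) and (F2) to the subgraphs of the members of $\mathcal V_S$. For each $j\ge1$, the members with positive integral have a $2^{-j}$-net $\mathcal N_j$ in $L_1$, chosen among themselves, with at most $2^{Cj}$ elements. Include the constant one in each net. Let the base measure spread mass $2^{-j}$ evenly over the normalized members of $\mathcal N_j$, for each $j$.

Take $N=\lceil n^{d/(s+d)}\rceil$ and $j=\lceil2\log_2n\rceil$. In (3.2), drop the terms with zero integral and replace each remaining $v_l$ by a nearest member of $\mathcal N_j$. Add the constant $1/n$ and normalize. For large $n$ this gives a mixture $g^*$ of at most $N+1$ kernels, each of base mass at least $n^{-C}$, with
$$g^*\ge1/(2n)\ \text{ on }\mathbb I^d,\qquad\|f-g^*\|_1\le CN^{-s/d}.$$
For $1\le z\le2Ln$ we have $z\log z\le(z-1)\{1+\log(2Ln)\}$. Hence $K(f,g^*)\le CN^{-s/d}\log n$. By (2.1) and Lemma 3.10,
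$$D_n(f)\le CN\log n-n\log(1-1/n)+nK(f,g^*)\le Cn^{d/(s+d)}\log n .$$
For $d=1$, average the base measures over $S$ with weights $2^{-S}$.

For the last assertion, choose $P$ in (a) so close to $1/2$ that $f_P$ belongs to every $\mathcal F_s$. Then compare (a) with (b) for $S=\lceil s\rceil$, noting that $d/(s+d)<\theta/14$. ∎

*Remark 3.1.* If $L$ is large enough, depending on $s$ and $d$, the rate in (b) is minimax up to the logarithm; compare Birgé (1986). To see this, start from a smooth density that vanishes on a subcube. Place in that subcube $M\asymp h^{-d}$ disjoint pairs of cubes of side $h\asymp n^{-1/(s+d)}$. In one cube of each pair, chosen by a fair coin, put a smooth bump of mass $1/n$, and rescale the original density to keep total mass one. An observation in a pair reveals its coin, so the mutual information between the coins and the sample is at least $cM$. This mutual information is a lower bound for the average cumulative risk of any sequence of density estimators.

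*Remark 3.2.* Suppose that the prior in (a) is a Dirichlet process mixture with fixed precision and base measure, and that its prior mean is bounded away from zero on $\mathbb I^d$. Then $\hat f_j\ge c/(j+1)$ there. The elementary inequality
$$K(f,g)\le C\{1+\log\sup(f/g)\}\int(\sqrt f-\sqrt g)^2$$
shows that the cumulative squared Hellinger risk at $f_P$ is at least $cn^{\theta/14}/\log n$. By convexity, the same bound holds for the cumulative posterior expected loss.

## 4. Proofs of lemmas

PROOF OF LEMMA 3.1. This is a form of the $L_2$ smoothing property of the Radon transform; see Natterer (1986). Put $a_v(y)=1_E(u+v\mathbf e,y)$, so that $\int a_v^2\le1$. The Fourier transform of $H_E$ in $y$ is
$$\hat\psi(-\delta\omega)\,\frac1\ell\int_0^\ell\hat a_v(\omega)e^{ivz\omega}\,dv .$$
Since $\int\psi=0$, $\int|\psi|=2$ and $\int|w\psi(w)|dw\le2$, we have $|\hat\psi(\omega)|^2\le4\min(1,\omega^2)\le4|\omega|$. Plancherel's formula, first in $y$ and then in $z$, gives
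$$\iint H_E^2\,dy\,dz=\int\frac{|\hat\psi(-\delta\omega)|^2}{\ell^2|\omega|}\int_0^\ell|\hat a_v(\omega)|^2dv\,d\omega\le\frac{8\pi\delta}{\ell}=8\pi\delta^{1/3}.\qquad∎$$

PROOF OF LEMMA 3.2. The argument is a quantitative version of the limited independence of the values of a random polynomial. For $u_1,\dots,u_i\in J$, let $\sigma_i$ be the determinant of the conditional covariance matrix of $j_P(u_i)$ given $j_P(u_1),\dots,j_P(u_{i-1})$. It is a nonrandom Borel function of the points.

Fix $u_1,\dots,u_{i-1}$ with $i\le t$. The polynomials of degree at most $k$ form a space of dimension $t$. Hence one of them, say $R$, vanishes at these points and has $\sup_J|R|=1$. Given $u_i$, put
$$R_0(u)=R(u)^2,\qquad R_1(u)=R(u)^2\,\langle u-u_i,\mathbf e\rangle .$$
These polynomials have bounded norms. They lie in the subspace $\mathcal L\subset\mathcal P$ on which the $i-1$ conditioning maps vanish. Moreover,
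$$\det\big(j_{R_0}(u_i),j_{R_1}(u_i)\big)=R(u_i)^4 .$$
The conditional covariance is that of $j_{P'}(u_i)$, where $P'$ is the orthogonal projection of $P$ onto $\mathcal L$. It dominates the covariance obtained by projecting onto the span of $R_0$ and $R_1$. The determinant of the latter is $R(u_i)^8$ divided by the Gram determinant of $R_0,R_1$. Hence $\sigma_i\ge cR(u_i)^8$. By (F3) there is $c_1>0$ such that
$$|\{u_i\in J:\sigma_i<c_1\epsilon^{8k}\}|\le\epsilon/2.\tag{4.1}$$

Call $(u_1,\dots,u_t)$ admissible if $\sigma_i\ge c_1\epsilon^{8k}$ for every $i$. For an admissible tuple, the joint density of the vectors $j_P(u_i)$ is at most $(C\epsilon^{-4k})^t$. With $Y=\{u\in J:j_P(u)\in Z_u\}$, it follows that
$$\Pr(u_1,\dots,u_t\in Y)\le(Cb\,\epsilon^{-4k})^t .$$
If $|Y|>\epsilon$, then choosing the points successively and using (4.1) shows that the admissible tuples in $Y^t$ have measure at least $(\epsilon/2)^t$. By Fubini's theorem,
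$$(\epsilon/2)^t\Pr(|Y|>\epsilon)\le|J|^t(Cb\,\epsilon^{-4k})^t.\qquad∎$$

PROOF OF LEMMA 3.3. We may replace each $E$ by $E\cap\mathbb I^d$. Put $\epsilon=\delta^\theta$, and let $P$ be random as in Lemma 3.2. For fixed $E$, Lemma 3.1 shows that the sections of $Z=\{|H_E|>\epsilon\}$ have measure at most $8\pi\delta^{1/3}\epsilon^{-2}$. Since $(4k+3)\theta=1/6$, Lemma 3.2 shows that
$$|\{u\in J:|H_E(u,j_P(u))|>\epsilon\}|\le\epsilon\tag{4.2}$$
except with probability at most $C\delta^{t/6}$.

Since $\theta<1/6$, (F2) provides a $\delta^{1+\theta}$-net of $\mathcal E$ with at most $C\delta^{-7V/6}$ members. The sum of $\delta^{(t-7V)/6}$ over dyadic $\delta$ converges. Thus, almost surely, (4.2) holds for all small dyadic $\delta$ and all members of the corresponding nets. The law of $P$ is equivalent to Lebesgue measure, so this is true for almost every $P\in\mathcal P_0$. Fix such a $P$.

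Define
$$\Lambda(E)=\int_{\mathbb R^m}F_E(u,P(u))\,du=\frac{|E\cap A|}{\delta}-\frac{|E\cap A_0|}{\eta\delta}.$$
Because $F_E$ vanishes for $u\notin\mathbb I^m$, translation invariance gives
$$\Lambda(E)=\int_J\frac1\ell\int_0^\ell F_E\big(u+v\mathbf e,P(u+v\mathbf e)\big)\,dv\,du .$$
The function $F_E$ is Lipschitz in $y$ with constant $C/\delta$, uniformly in $E$. Replacing $P(u+v\mathbf e)$ by $P(u)+v\partial_1P(u)$ therefore gives
$$\Big|\Lambda(E)-\int_JH_E(u,j_P(u))\,du\Big|\le C\ell^2/\delta=C\delta^{1/3}.$$
By (4.2) and $|H_E|\le1$, we get $|\Lambda(E)|\le C\delta^\theta$ on the net. Since $|\Lambda(E)-\Lambda(E')|\le C|E\triangle E'|/\delta$, the bound extends to all of $\mathcal E$. This proves (3.1) for small $\delta$. The finitely many other values are covered by increasing $C_0$. ∎

PROOF OF LEMMA 3.4. Write $g=\sum_{i\le N}w_ig_i$, omitting zero terms. By (K), for each $i$ and each integer $j\ge0$ there is $E_{ij}\in\mathcal E$ with
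$$\{w_ig_i\ge2^{-j}\tau\}\subset E_{ij}\subset\{w_ig_i\ge2^{-j}\tau/B\}.$$
Summing geometric series gives
$$\min(w_ig_i,\tau)\le\sum_{j\ge0}2^{-j}\tau1_{E_{ij}}\le2Bw_ig_i .$$
Let $\tilde g$ be the sum of the middle expressions over $i$. Then $\min(g,\tau)\le\tilde g\le2Bg$, and the coefficients of $\tilde g$ sum to at most $2N\tau$. If (i) fails, (3.1) gives
$$\int_A\tilde g\le\frac{2B}{\eta}\int_{A_0}g+2N\tau C_0\delta^{1+\theta}\le(2B\eta^2+2C_0c_0)\tau\delta=\frac{\tau\delta}{100}.\qquad∎$$

PROOF OF LEMMA 3.5. We use a classical factorization argument for polynomials with positive coefficients; see Erdélyi and Szabados (1988). For $R=0$ take $G_{ij}=0$. Otherwise let $0=z_0\le z_1\le\dots\le z_{S+1}=1$ consist of $0$, the real parts in $(0,1)$ of the complex zeros of $R$, and as many copies of $1$ as are needed. The sign of $R$ is constant on each interval $(z_j,z_{j+1})$.

Suppose that such an interval is nonempty and that $R>0$ on it. Put $w=(y-z_j)/(z_{j+1}-z_j)$. On this interval, $R$ is a positive constant times a product of factors $|y-a|$ and $|y-a|^2+b^2$, with $a$ outside the interval. Both $|y-a|$ and $1$ are nonnegative linear combinations of $w$ and $1-w$. Hence $R=\sum_ic_{ij}\beta_i(w)$ with $c_{ij}\ge0$. These coefficients are unique, and by equivalence of norms they are bounded by a constant $C_S$. On the other intervals put $c_{ij}=0$. The maps $G_{ij}(R)=(z_j,z_{j+1},c_{ij}/C_S)$ are semialgebraic and give the required representation.

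For the second assertion, a nonempty level set of $\beta_i$ at a positive level is an interval with endpoints $0\le a\le b\le1$. After rescaling it becomes the interval from $(1-a)G_1+aG_2$ to $(1-b)G_1+bG_2$, which is null if $G_2\le G_1$. Each endpoint moves by at most $|G-G'|$ when $G$ is replaced by $G'$. Integration over the levels contributes at most $2|G-G'|$, and the change in $G_3$ contributes at most $|G-G'|$. ∎

PROOF OF LEMMA 3.6. This is the usual cylindrical decomposition (compare Chazelle *et al.* (1991)), with a count of the parameters. We use induction on $m$, the case $m=0$ being trivial.

Write a point of $\mathbb I^m$ as $(u',z)$. The fiber $\{z:(u',z)\in W_b\}$ has a uniformly bounded number of boundary points. List them, together with $0$ and $1$, as
$$\zeta_1(b,u')\le\dots\le\zeta_\nu(b,u'),$$
repeating $1$ if necessary. These functions are semialgebraic. Consider the sets
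$$\{u':\zeta_i(b,u')<\zeta_j(b',u')\},\qquad\Big\{u':\Big(u',\frac{\zeta_i(b,u')+\zeta_{i+1}(b,u')}2\Big)\in W_b\Big\}.$$
They form a semialgebraic family with $2q$ parameters. The parameters $b_1,\dots,b_M$ of the given sets produce at most $CM^2$ of its members. Apply the induction hypothesis to these members.

On each resulting cell $U'$, the order of all the functions $\zeta_i(b_l,\cdot)$, including ties, is constant. Divide $U'\times\mathbb I$ into the open bands between consecutive distinct functions. Only a null set is lost. For each $l$, a band lies between $\zeta_i(b_l,\cdot)$ and $\zeta_{i+1}(b_l,\cdot)$ for a fixed $i$. The sets of the second kind then show that membership in $W_l$ is constant on the band.

There are at most $CM(M^2)^{2^{m-1}-1}=CM^{2^m-1}$ bands. Apart from a choice among finitely many indices, each is described by $2q+(2^m-2)2q=(2^{m+1}-2)q$ parameters. ∎

PROOF OF LEMMA 3.7. Let $\chi=(\chi',\chi''):\mathbb I^m\to\mathbb R^m\times\mathbb R^3$ be a polynomial map of degree less than $r$, and let $\xi>0$. Define
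$$W_{\chi,\xi}=\{u\in\mathbb I^m:|\chi'(w)-u|\le\xi\text{ for some }w\in\mathbb I^m\}.$$
For $u$ in this set, let $\Gamma_{\chi,\xi}(u)$ be the coordinatewise minimum of $\chi''(w)$ over all such $w$, truncated to $\mathbb I^3$. These are semialgebraic families with $q\le(m+3)r^m+1$ parameters. Let $\mathcal U$ be the family given by Lemma 3.6 for the sets $W_{\chi,\xi}$. Let $\mathcal R$ consist of the restrictions of the maps $\Gamma_{\chi,\xi}$ to members of $\mathcal U$ contained in $W_{\chi,\xi}$. It has at most $2^{m+1}q$ parameters.

Apply (F4) to the graph of $G$. Divide the domain of each parametrization into cubes of side $c\xi^{1/r}$. On each cube take the Taylor polynomial of degree $r-1$, rescaled to $\mathbb I^m$. This gives $M\le C\xi^{-m/r}$ maps $\chi_l$ such that every point of the graph is within $\xi$ of one of their images, and every point of these images is within $\xi$ of a point of the graph.

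In particular, the sets $W_{\chi_l,\xi}$ cover $\mathbb I^m$. Lemma 3.6 gives a partition into at most $C\xi^{-m2^m/r}$ cells, each contained in one of these sets. On each cell use the corresponding map $\Gamma_{\chi_l,\xi}$.

Let $\omega_j(u)$ be the oscillation of the coordinate $G_j$ on $\{u^*\in\mathbb I^m:|u^*-u|\le2\xi\}$. If $|\chi_l'(w)-u|\le\xi$, then $\chi_l(w)$ is within $\xi$ of a point $(u^*,G(u^*))$ with $|u^*-u|\le2\xi$. Hence
$$|\Gamma_{\chi_l,\xi}(u)-G(u)|\le\xi+\max_j\omega_j(u).$$

It remains to show that $\int\omega_j\le C\xi$. Let $\Sigma_z$ be the boundary of $\{G_j>z\}$ relative to $\mathbb I^m$. If $z$ lies strictly between the infimum and the supremum that define $\omega_j(u)$, then $u$ is within $2\xi$ of $\Sigma_z$. The sets $\Sigma_z$ form a semialgebraic family and have dimension at most $m-1$. By (F4) with $r=1$, their $2\xi$-neighborhoods have measure at most $C\xi$. Integration over $z\in\mathbb I$ gives the bound. ∎

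PROOF OF LEMMA 3.8. For $d=1$, let $\mathcal A$ consist of the functions $\Psi_i(G,\cdot)$ and apply Lemma 3.5.

For $d\ge2$ take $r=m2^{m+2}S$. Let $\mathcal A$ consist of the functions
$$1_U(u)\,\Psi_i(\Gamma(u),y),\qquad 0\le i\le S,$$
where $\Gamma\in\mathcal R$ has domain $U$. This family has at most $C_dS^m$ parameters. By Lemma 3.5, almost everywhere,
$$R_+(u,y)=C_S\sum_{i,j}\Psi_i\big(G_{ij}(R(u,\cdot)),y\big).$$
As $R$ varies, the maps $u\mapsto G_{ij}(R(u,\cdot))$ form a semialgebraic family. Apply Lemma 3.7 to each of them with $\xi^2$ in place of $\xi$. This replaces each of the $(S+1)^2$ summands by a sum of at most
$$C\xi^{-m2^{m+1}/r}=C\xi^{-1/(2S)}$$
members of $\mathcal A$ with disjoint supports. The difference is bounded by one. By the second assertion of Lemma 3.5, its $L_1$ norm is at most $C\xi^2$. Its $L_2$ norm is therefore at most $C\xi$. ∎

PROOF OF LEMMA 3.9. The constant one has strictly positive coefficients in the basis $\beta_{i_1}(x_1)\cdots\beta_{i_d}(x_d)$. Hence there is $\eta_0\in(0,1)$ such that every polynomial of degree at most $S$ within $\eta_0$ of one on $\mathbb I^d$ has nonnegative coefficients. Take $C_2=L+8C_1/\eta_0$. Since $a_Q\le L+C_1$, we may assume that $2^jh\le1$.

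Let $Q$ be one of the cubes to be counted. By (2.4), $T_Q\ge-C_1h^s$ on $Q$, so $a_Q=\sup_QT_Q$. Since $Q$ is irregular, the oscillation of $T_Q$ on $Q$ exceeds $\eta_0a_Q$.

Let $Q'$ be the dyadic cube of side $2^jh$ that contains $Q$, and put $T=T_{Q'}$. On $Q$,
$$|T-T_Q|\le2C_1(2^jh)^s\le\eta_0a_Q/4 .$$
Thus $\sup_Q|T|\le2a_Q$, and the oscillation of $T$ on $Q$ is at least $\eta_0a_Q/2$. For some $l$ it follows that $\sup_Q|\partial_lT|\ge\eta_0a_Q/(2dh)$. By (F3), on at least half of $Q$,
$$|\partial_lT|>c|T|/h.\tag{4.3}$$

Consider a line in the $l$th coordinate direction. If $T$ vanishes identically on it, then (4.3) fails there. Otherwise $|\partial_lT/T|$ is at most $S$ divided by the distance to the complex zeros of the restriction of $T$. Hence (4.3) holds on a subset of the line of length at most $Ch$.

The subset of $Q'$ on which (4.3) holds for some $l$ therefore has measure at most $Ch(2^jh)^{d-1}$. So $Q'$ contains at most $C2^{j(d-1)}$ of the cubes to be counted. There are $(2^jh)^{-d}$ choices of $Q'$, and the lemma follows. ∎

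PROOF OF LEMMA 3.10. Write $g^*=\sum_{i\le M}w_i^*g_i^*$. With probability at least $n^{-bM}$, the first $M$ kernels in the stick-breaking representation are $g_1^*,\dots,g_M^*$. The weights are independent of the kernels.

Put $w_i'=(1-1/n)w_i^*$ and $\xi=1/(2nM)$, so that $\sum_{i\le M}(w_i'+\xi)=1-1/(2n)$. Suppose that $w_l\in[w_l',w_l'+\xi]$ for all $l<i$. The remaining mass $z=1-\sum_{l<i}w_l$ is then at least $w_i'+\xi+1/(2n)$. On $[w_i',w_i'+\xi]$, the conditional density of $w_i$ is therefore
$$az^{-1}(1-w/z)^{a-1}\ge a(2n)^{-a}.$$
Thus all $M$ kernels and weights are as prescribed with probability at least $\{n^{-b}a(2n)^{-a}\xi\}^M\ge e^{-CM\log n}$. On this event $g\ge(1-1/n)g^*$. ∎
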